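\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sd}{\overline{d}}
\newcommand{\Vbar}{\overline{V_\infty}}
\newcommand{\Ubar}{\overline{U_\infty}}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.88\linewidth}{\centering\itshape #1}}\end{center}}

\title{Size Generalization from Level Sets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levin, Ma, D\'iaz and Villar showed that a model with a Lipschitz extension to a limit
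space generalizes from inputs of one finite size to limiting inputs. Their proof goes
through algorithmic robustness and a concentration inequality for multinomial vectors. We
give a direct proof with the same constants. Each superlevel set of the loss lies in a
union of covering balls, which lies in a slightly lower superlevel set. Integrating this
inclusion reduces the theorem to the tail bound for a biased coin, which we also prove.
For nonnegative losses the argument halves the square-root term in the bound. We also
give a short proof of the companion result on transferability and stability.
\end{abstract}

\section{Introduction}

A neural network for sets, graphs or point clouds can often be run on inputs of every
size with one set of weights. It is tempting to train such a network on small inputs,
where computation is cheap, and then use it on large ones. Levin, Ma, D\'iaz and
Villar~\cite{LMDV} explain when this is justified. They place inputs of all sizes in one
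limit space, and call a model transferable if it extends continuously to that space.

Their theory has two steps. First, a transferable model gives nearby outputs on nearby
inputs of any two sizes \cite[Proposition~3.2]{LMDV}. Second, the training loss of a
Lipschitz model on inputs of size $n$ is close to its expected loss on limiting inputs
\cite[Proposition~4.2]{LMDV}. We regard this size generalization bound as the main
theorem, and we prove both results.

The bound is deduced in~\cite{LMDV} from two theorems of Xu and Mannor~\cite{XM}. These
partition the data space into cells, condition the loss on each cell, and control the
vector of cell counts by the Bretagnolle--Huber--Carol inequality. This leads to the
following question.
\mybox{Can one pass directly from a cover of the data space to the generalization bound?}

One can, by treating the loss one level at a time. Cover the data space by $K$ sets of
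diameter at most $r$, with overlaps allowed. They have at most $2^K$ unions, so a sample
of size much larger than $K$ is unlikely to overweight any union by much. Let $h$ be the
loss of the learned model, and suppose it is $L$-Lipschitz. The union $E_t$ of the
covering sets that meet $\{h>t\}$ satisfies
\begin{equation}\label{eq:sandwich}
  \{h>t\}\ \subseteq\ E_t\ \subseteq\ \{h+Lr>t\}.
\end{equation}
So the empirical probability of the set on the left is at most the true probability of
the set on the right, plus a small error. Integrating over $t$ compares the empirical and
true means of $h$. The dependence of $h$ on the sample does no harm, since the list of
unions was fixed beforehand.

\paragraph{Contributions.}
\begin{itemize}
\item[] (\textit{A direct proof of size generalization}) We prove
\cite[Proposition~4.2]{LMDV} in full from \eqref{eq:sandwich}, a union bound and a
binomial tail estimate. No partition, conditional expectation, multinomial inequality or
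notion of robustness is needed.
\item[] (\textit{The probabilistic input is necessary}) The binomial estimate, with its
exact exponent, can be recovered from the theorem on a two-point space. Every proof of
the theorem therefore establishes it, at least implicitly.
\item[] (\textit{One argument for transferability}) All the assertions of
\cite[Proposition~3.2]{LMDV} follow from one inequality about orbits.
\end{itemize}

\paragraph{Notation.} For a probability measure $P$ we abbreviate $\int h\,dP$ to $Ph$.
The maximum of $a$ and $b$ is $a\vee b$. The symbol $\lesssim$ hides a constant that does
not depend on the input sizes.

\paragraph{Outline.} After a review of earlier work, Section~\ref{sec:setting} recalls
the setting. Section~\ref{sec:transfer} states the transferability result.
Section~\ref{sec:gen} states the main theorem and its two lemmas, and compares the
argument with the earlier one. Appendices~\ref{app:transfer} and~\ref{app:gen} contain
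complete proofs, none of which relies on a cited result. Appendix~\ref{app:limits}
discusses limitations.

\subsection*{Related work}

\paragraph{Robustness and covering numbers.} The closest work is~\cite{XM}. Its use
in~\cite{LMDV} is the simplest earlier proof of the main theorem that we know, and the
same route was recently taken for spaces with symmetry in~\cite{SFHD}. Xu and Mannor also
compare empirical and true quantiles of the loss \cite[Section~3.2]{XM}, which is close
to our comparison of level sets. They treat this separately from the bound on the mean,
whereas we use it to obtain that bound. The papers~\cite{KDLH,TPV} refine the robustness
bound, and~\cite{HKKKR} proves localized bounds by optimal transport. These three aim at
sharper estimates, and all work with partitions.

\paragraph{Empirical measures and binomial tails.} Our ingredients are classical.
Enclosing a set in a union of small sets is the usual way to bound the Prokhorov distance
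of an empirical measure from its law; see Dudley~\cite{Dudley}. Integration over level
sets is familiar from the portmanteau theorem~\cite{Billingsley}. A union bound over
$2^K$ sets also underlies the Bretagnolle--Huber--Carol inequality
\cite[Proposition~A.6.6]{vdVW}. The binomial estimate is due to Okamoto~\cite{Okamoto}
and is a case of Hoeffding's inequality~\cite{Hoeffding}. Our proof of it is the standard
change of measure (see~\cite{Mulzer}), written in differential form.

\paragraph{Any-dimensional learning.} The framework and both statements reproved here are
from~\cite{LMDV}. Later work studies universality on the limit space~\cite{YLD}, the
comparison of sizes by sampling maps~\cite{LC}, and the sample complexity of size
generalization~\cite{TW}.

\section{How to compare inputs of different sizes}\label{sec:setting}

We recall the objects of~\cite{LMDV}, writing all embeddings as inclusions.

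\begin{definition}
Let $\preceq$ be a partial order on $\mathbb N$ in which any two indices have an upper
bound. A \emph{consistent sequence with compatible norms} consists of finite-dimensional
normed spaces $V_n$ and groups $G_n$ acting on them by linear isometries. For
$n\preceq m$, the space $V_n$ is a normed subspace of $V_m$, the group $G_n$ is a
subgroup of $G_m$, and the two actions of $G_n$ agree on $V_n$.
\end{definition}

Put $V_\infty=\bigcup_n V_n$ and $G_\infty=\bigcup_n G_n$. The \emph{limit space} $\Vbar$
is the completion of $V_\infty$, and $G_\infty$ acts on it by linear isometries. The
\emph{symmetrized metric} is
\[
  \sd(x,y)=\inf_{g\in G_\infty}\|gx-y\|.
\]
It is a pseudometric, because $\|gx-y\|=\|g^{-1}y-x\|$ and
$\|g'gx-z\|\le\|gx-y\|+\|g'y-z\|$. Outputs lie in a second consistent sequence $(U_n)$
with the same groups, and we also write $\sd$ for the symmetrized metric on $\Ubar$.

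\begin{definition}
Let $f_n\colon V_n\to U_n$ be $G_n$-equivariant maps. An \emph{extension} of $(f_n)$ is a
map $f\colon\Vbar\to\Ubar$ that agrees with $f_n$ on each $V_n$. The sequence is
\emph{continuously transferable} if it has a norm-continuous extension. It is
\emph{$L(r)$-locally Lipschitz transferable} if it has an extension that is
$L(r)$-Lipschitz in norm on $\{\|v\|<r\}$ for each $r>0$.
\end{definition}

\section{Transferability comes from orbits}\label{sec:transfer}

Transferability is defined by norms, but sampled inputs usually converge only in $\sd$.
The next result connects the two.

\begin{proposition}\label{prop:transfer}
Let $(f_n)$ be equivariant maps with an extension $f$.
\begin{itemize}
\item[] \textbf{(Transferability)} Suppose $x_n\in V_n$, $x\in\Vbar$ and
$\sd(x_n,x)\to0$. If $f$ is continuous at $x$, then
\[
  \sd(f_n(x_n),f(x))\to0,\qquad \sd(f_n(x_n),f_m(x_m))\to0\qquad(n,m\to\infty).
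\]
Suppose also that $\sd(x_n,x)\lesssim R(n)$, and that for some $L,\eta>0$ we have
$\|f(u)-f(x)\|\le L\|u-x\|$ whenever $\|u-x\|<\eta$. Then
\[
  \sd(f_n(x_n),f(x))\lesssim R(n),\qquad \sd(f_n(x_n),f_m(x_m))\lesssim R(n)+R(m).
\]
\item[] \textbf{(Stability)} If $(f_n)$ is $L(r)$-locally Lipschitz transferable, then
all $x_n\in V_n$ and $x_m\in V_m$ of norm at most $r$ satisfy
$\sd(f_n(x_n),f_m(x_m))\le L(r)\,\sd(x_n,x_m)$.
\end{itemize}
\end{proposition}

This contains \cite[Proposition~3.2]{LMDV}: a locally Lipschitz transferable sequence
meets the hypothesis at every $x$, with $\eta=1$ and $L=L(\|x\|+1)$. The proof, in
Appendix~\ref{app:transfer}, moves a finite input along its orbit until it is close to
$x$ in norm. That idea is from~\cite{LMDV}, where it is carried out separately for four
kinds of continuity. We carry it out once.

\section{Level sets give size generalization}\label{sec:gen}

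On $\Vbar\times\Ubar$ we use the pseudometric $d((x,y),(x',y'))=\sd(x,x')+\sd(y,y')$. The
distance $W_1(P,Q)$ is the infimum of $\EE\,d(z,z')$ over all couplings of $z\sim P$ and
$z'\sim Q$. We write $C_X(\varepsilon)$ for the least number of $\sd$-balls of radius
$\varepsilon$ that cover a set $X$.

\begin{assumption}\label{ass}
The learning task has the following properties.
\begin{itemize}
\item[] \textup{(Data)} The sets $X\subseteq\Vbar$ and $Y\subseteq\Ubar$ have finite
covering numbers at every positive radius, and $\mu$ is a Borel probability measure on
$Z=X\times Y$. A random sampling map $\mathcal S_n$ sends $z\sim\mu$ almost surely into
$Z\cap(V_n\times U_n)$, and $\mu_n$ is the law of $\mathcal S_n(z)$. The dataset
$s=\{(x_i,y_i)\}_{i=1}^N$ consists of independent draws from $\mu_n$.
\item[] \textup{(Loss)} The function $\ell\colon\Ubar\times\Ubar\to[a,b]\subseteq[-M,M]$
satisfies
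\[
  |\ell(u,y)-\ell(u',y')|\le c_\ell\bigl(\sd(u,u')+\sd(y,y')\bigr).
\]
\item[] \textup{(Model)} The learned map $\mathcal A_s\colon\Vbar\to\Ubar$ is
$c_s$-Lipschitz on $X$ in $\sd$, where $c_s$ may depend on $s$.
\end{itemize}
\end{assumption}

These conditions follow from \cite[Assumption~4.1]{LMDV}, with the metrics specified in
Appendix~D of that paper. The compactness assumed there makes the covering numbers
finite. Define
\[
  K(r)=C_X(r/4)\,C_Y(r/4),\qquad \xi(r)=\frac{K(r)}{r^2},\qquad
  \xi^{-1}(N)=\inf\{r>0:\xi(r)\le N\}.
\]
The function $\xi$ decreases strictly from $\infty$ to $0$. Hence $\xi^{-1}(N)$ is
positive and finite, and it is the solution of $\xi(r)=N$ whenever one exists. The
infimum also handles the values of $N$ that $\xi$ jumps over.

\begin{theorem}[Size generalization]\label{thm:main}
Under Assumption~\ref{ass}, put $L_s=c_\ell(c_s\vee1)$ and
\[
  \operatorname{gap}(s)=\left|\frac1N\sum_{i=1}^N\ell(\mathcal A_s(x_i),y_i)
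  -\EE_{(x,y)\sim\mu}\,\ell(\mathcal A_s(x),y)\right|.
\]
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  \operatorname{gap}(s)\le L_s\bigl(\xi^{-1}(N)+W_1(\mu,\mu_n)\bigr)
  +\frac{b-a}{2}\sqrt{(2\log2)\,\xi^{-1}(N)^2+\frac{2\log(1/\delta)}{N}}.
\end{equation}
If $\EE\,d(z,\mathcal S_n(z))\lesssim R(n)$ for $z\sim\mu$, where $R(n)\to0$, then
$W_1(\mu,\mu_n)\lesssim R(n)$. In that case, for fixed $\delta$ and bounded $c_s$, the
right side of \eqref{eq:main} tends to $0$ as $n,N\to\infty$.
\end{theorem}

Taking $[a,b]=[-M,M]$ gives exactly \cite[Proposition~4.2]{LMDV}, whose limit statement
likewise treats $\delta$ and $c_s$ as constants. For a nonnegative loss we may take
$[a,b]=[0,M]$, which replaces their factor $M$ by $M/2$.

The proof, in Appendix~\ref{app:gen}, joins two lemmas by a union bound. The first is
deterministic.

\begin{lemma}[Level sets]\label{lem:level}
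Let Borel sets $B_1,\dots,B_K$ of diameter at most $r$ cover a pseudometric space $Z$.
Let $P,Q$ be Borel probability measures on $Z$ with $Q(E)\le P(E)+\varepsilon$ whenever
$E$ is a union of some of the $B_k$. Then every $L$-Lipschitz function
$h\colon Z\to[a,b]$ satisfies
\[
  |Qh-Ph|\le Lr+(b-a)\varepsilon.
\]
\end{lemma}

\begin{lemma}[Coin tossing]\label{lem:coin}
If $T\sim\operatorname{Binomial}(N,p)$ and $\varepsilon>0$, then
$\Pr(T>N(p+\varepsilon))\le e^{-2N\varepsilon^2}$.
\end{lemma}

\mybox{A sample that does not overweight any union of covering sets estimates the mean of
every bounded Lipschitz loss.}

\paragraph{Comparison with the earlier proof.} Table~\ref{tab} lists the steps of both
proofs, with the citations in~\cite{LMDV} unfolded. Both begin with a binomial estimate
for $2^K$ unions. The earlier proof turns this into an $\ell_1$ bound on the vector of
cell frequencies, and then has to express the loss in terms of that vector. This is why
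it needs disjoint cells and conditional means. Lemma~\ref{lem:level} applies to the
unions themselves, so the three middle steps become one.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{9.3cm}p{5.6cm}@{}}
\toprule
\textbf{Proof in \cite{LMDV}} & \textbf{Proof here}\\
\midrule
Binomial tail and a union bound & The same\\
Pass to the $\ell_1$ deviation of a multinomial vector \cite[Proposition~A.6.6]{vdVW}
  & Not needed\\
Make the cover disjoint and verify robustness \cite[Theorem~14]{XM} & Not needed\\
Condition on cells, reweight the conditional means by the cell counts, and bound two
error terms \cite[Theorem~3]{XM} & Integrate \eqref{eq:sandwich}\\
Pass from $\mu_n$ to $\mu$ by the easy half of Kantorovich--Rubinstein duality
  & The same, written out\\
\bottomrule
\end{tabular}
\caption{The steps in the two proofs of the size generalization bound.}\label{tab}
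\end{table}

\begin{thebibliography}{99}\small
\bibitem{Billingsley} P.~Billingsley. \emph{Convergence of Probability Measures}, second
edition. Wiley, 1999.
\bibitem{Dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence.
\emph{Ann. Math. Statist.} 40:40--50, 1969.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{HKKKR} S.~Hou, P.~Kassraie, A.~Kratsios, A.~Krause and J.~Rothfuss.
Instance-dependent generalization bounds via optimal transport.
\emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{KDLH} K.~Kawaguchi, Z.~Deng, K.~Luh and J.~Huang. Robustness implies
generalization via data-dependent generalization bounds. arXiv:2206.13497, 2022.
\bibitem{LC} E.~Levin and V.~Chandrasekaran. Any-dimensional learning by sampling.
arXiv:2607.07680, 2026.
\bibitem{LMDV} E.~Levin, Y.~Ma, M.~D\'iaz and S.~Villar. On transferring transferability:
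towards a theory for size generalization. arXiv:2505.23599, 2025.
\bibitem{Mulzer} W.~Mulzer. Five proofs of Chernoff's bound with applications.
\emph{Bull. EATCS} 124, 2018.
\bibitem{Okamoto} M.~Okamoto. Some inequalities relating to the partial sum of binomial
probabilities. \emph{Ann. Inst. Statist. Math.} 10:29--35, 1959.
\bibitem{SFHD} Y.~Sverdlov, B.~Friedman, S.~Hordan and N.~Dym. When and how to canonize:
a generalization perspective. arXiv:2605.11008, 2026.
\bibitem{TW} B.~Tahmasebi and M.~Weber. Dimension-free scaling laws for size
generalization: an exponential separation. arXiv:2610.19279, 2026.
\bibitem{TPV} K.~Than, D.~Phan and G.~Vu. Gentle local robustness implies generalization.
arXiv:2412.06381, 2024.
\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{XM} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Mach. Learn.}
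86:391--423, 2012. Numbering follows arXiv:1005.2243.
\bibitem{YLD} S.~Yao, E.~Levin and M.~D\'iaz. Any-dimensional invariant universality.
arXiv:2605.23156, 2026.
\end{thebibliography}

\appendix

\section{Transferability: the proof for Section~\ref{sec:transfer}}\label{app:transfer}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $v\in V_\infty$, $x\in\Vbar$ and $t>\sd(v,x)$. Choose $g\in G_\infty$ with
$\|gv-x\|<t$. Some index $k$ has both $v\in V_k$ and $g\in G_k$, so $f(gv)=gf(v)$. Thus
$u=gv$ satisfies
\begin{equation}\label{eq:orbit}
  \|u\|=\|v\|,\qquad \|u-x\|<t,\qquad \sd(f(v),f(x))\le\|f(u)-f(x)\|.
\end{equation}

\noindent(\emph{Transferability}) Apply \eqref{eq:orbit} with $v=x_n$ and
$t=\sd(x_n,x)+1/n$. The resulting points $u_n$ tend to $x$ in norm, so continuity gives
$\sd(f(x_n),f(x))\to0$. Under the Lipschitz hypothesis, let $t\downarrow\sd(x_n,x)$
instead. This gives $\sd(f(x_n),f(x))\le L\,\sd(x_n,x)$ whenever $\sd(x_n,x)<\eta$. Only
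finitely many $n$ have $\sd(x_n,x)\ge\eta$, and a larger constant covers them. The claims
about pairs $n,m$ follow from the triangle inequality.

\smallskip
\noindent(\emph{Stability}) Take $f$ to be the locally Lipschitz extension. It is
continuous, so it is $L(r)$-Lipschitz on the closed ball of radius $r$ as well. Apply
\eqref{eq:orbit} with $v=x_n$ and $x=x_m$. Both $u$ and $x_m$ lie in that ball, so
$\sd(f(x_n),f(x_m))\le L(r)t$. Now let $t\downarrow\sd(x_n,x_m)$.
\end{proof}

\section{Size generalization: the proofs for Section~\ref{sec:gen}}\label{app:gen}

\subsection{The two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $E_t$ be the union of the sets $B_k$ that meet $\{h>t\}$. It contains $\{h>t\}$, and
each of its points is within distance $r$ of a point of $\{h>t\}$. This proves
\eqref{eq:sandwich}, and hence
\[
  Q(h>t)\le Q(E_t)\le P(E_t)+\varepsilon\le P(h+Lr>t)+\varepsilon .
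\]
Integrating the two ends over $t\in[a,b]$ gives
\[
  Qh-a\le\int_a^\infty P(h+Lr>t)\,dt+(b-a)\varepsilon=Ph+Lr-a+(b-a)\varepsilon .
\]
This bounds $Qh-Ph$. Applying it to $-h\colon Z\to[-b,-a]$ bounds $Ph-Qh$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Put $q=p+\varepsilon$. We may assume $0<p<q<1$, since otherwise the probability is zero.
Let $w_k(u)=\binom Nk u^k(1-u)^{N-k}$. For $Nq<k\le N$ and $p\le u\le q$,
\[
  \frac{d}{du}\log w_k(u)=\frac{k-Nu}{u(1-u)}\ge4N(q-u).
\]
Integrating from $p$ to $q$ gives $w_k(p)\le e^{-2N\varepsilon^2}w_k(q)$. Sum over these
$k$ and use $\sum_k w_k(q)\le1$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be the empirical measure of $s$, and put $h(x,y)=\ell(\mathcal A_s(x),y)$. Then
$h\colon Z\to[a,b]$ is $L_s$-Lipschitz in $d$, and $\operatorname{gap}(s)=|Qh-\mu h|$.

Fix $r>0$ with $\xi(r)\le N$. Products of covering balls of radius $r/4$ for $X$ and $Y$,
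intersected with $Z$, give a cover of $Z$ by $K(r)\le Nr^2$ Borel sets of diameter at
most $r$. Put
\[
  \varepsilon=\frac12\sqrt{(2\log2)\,r^2+\frac{2\log(1/\delta)}N},
\]
and let $\Omega_r$ be the event that $Q(E)\le\mu_n(E)+\varepsilon$ for every union $E$ of
these sets. Each $NQ(E)$ is $\operatorname{Binomial}(N,\mu_n(E))$. By
Lemma~\ref{lem:coin} and a union bound, $\Omega_r$ fails with probability at most
$2^{Nr^2}e^{-2N\varepsilon^2}=\delta$.

On $\Omega_r$, Lemma~\ref{lem:level} gives $|Qh-\mu_nh|\le L_sr+(b-a)\varepsilon$. Also,
for fixed $s$, every coupling $(z,z')$ of $\mu$ and $\mu_n$ satisfies
$|\mu h-\mu_nh|\le\EE|h(z)-h(z')|\le L_s\,\EE\,d(z,z')$. Therefore
\begin{equation}\label{eq:r}
  \operatorname{gap}(s)\le L_s\bigl(r+W_1(\mu,\mu_n)\bigr)+(b-a)\varepsilon
  \qquad\text{on }\Omega_r .
\end{equation}
If the infimum defining $\xi^{-1}(N)$ is attained, take $r=\xi^{-1}(N)$ to obtain
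\eqref{eq:main}. Otherwise take $r_j\downarrow\xi^{-1}(N)$ with $\xi(r_j)\le N$. The
events $\bigcup_{j\ge i}\Omega_{r_j}$ decrease in $i$, so their intersection has
probability at least $1-\delta$. On it, \eqref{eq:r} holds for infinitely many $r_j$, and
\eqref{eq:main} follows in the limit.

Finally, $(z,\mathcal S_n(z))$ is a coupling of $\mu$ and $\mu_n$, so
$W_1(\mu,\mu_n)\le\EE\,d(z,\mathcal S_n(z))\lesssim R(n)$. For each $r>0$ we have
$\xi^{-1}(N)\le r$ once $N\ge\xi(r)$. Thus $\xi^{-1}(N)\to0$, and the bound tends to $0$.
\end{proof}

\subsection{The coin-tossing lemma cannot be avoided}

The proof is now complete. To see that it uses no more probability than the statement
requires, we recover Lemma~\ref{lem:coin} from \eqref{eq:main}.

Take $V_n=U_n=\RR$ with trivial groups, $X=\{0\}$ and $Y=\{-1,1\}$, and let $\mu$ give
mass $p$ to $(0,1)$. Let $\mathcal S_n$ be the identity, $\mathcal A_s=0$, and
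$\ell(u,y)=\max(-1,\min(1,y))$. Then $L_s=1$, $[a,b]=[-1,1]$, $\mu_n=\mu$ and
$\xi^{-1}(N)\le\sqrt{2/N}$. The gap is $2|T_N/N-p|$, where $T_N$ counts the labels equal
to $1$.

Fix $0<\eta<\varepsilon$ and put $\delta=e^{-2N\eta^2}$. The right side of
\eqref{eq:main} tends to $2\eta<2\varepsilon$ as $N\to\infty$. Hence
$\Pr(T_N>N(p+\varepsilon))\le e^{-2N\eta^2}$ for all large $N$. Now fix any $N$ and split
$mN$ tosses into $m$ independent blocks. For large $m$,
\[
  \Pr\bigl(T_N>N(p+\varepsilon)\bigr)^m
  \le\Pr\bigl(T_{mN}>mN(p+\varepsilon)\bigr)\le e^{-2mN\eta^2}.
\]
Taking $m$th roots and letting $\eta\uparrow\varepsilon$ gives Lemma~\ref{lem:coin}.

\section{Limitations}\label{app:limits}

This note simplifies a proof using classical tools. Apart from the factor of two for
nonnegative losses, it does not improve the bound, which still decays slowly when the
covering numbers are large. The change of method concerns Theorem~\ref{thm:main}; our
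proof of Proposition~\ref{prop:transfer} only condenses the original. The analyses of
particular architectures in~\cite{LMDV} are not revisited.

\end{document}
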